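# On-Path Updating Can Destabilize the Cournot Equilibrium under Bounded Recall

Claude

*Autonomous unpublished manuscript*

**Abstract.** Possnig (2022) shows that a statically stable Cournot equilibrium remains stable for actor-critic learners who recall one price and revise their policies in all states at once. I study how far this extends when only the visited state is revised. There are two symmetric firms with exact critics and a binary public signal. In that paper's regular two-price markets, stability always survives with two periods of recall, and can fail with three. For long recall and patient firms, I derive an explicit sufficient condition for instability. With a stepsize common to all states, it holds in the linear Green–Porter market with normal shocks of any variance, if firms record whether the price fell below a trigger between the Cournot and monopoly prices. It also holds whenever the signal is informative and is not a fair coin at equilibrium, if the stepsize at the $n$th visit to a state is $n^{-b}$ with $b$ slightly below one. Yet $b=1$ always preserves stability. Finally, I bound from below the recall that instability requires, and give markets that attain the bound within a factor of ten.

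**JEL classification.** C73, D43, D83.

**Keywords.** Multi-Agent Reinforcement Learning, Bounded Recall, Asynchronous Updating, Cournot Competition.

## 1. Introduction

A simple learning algorithm keeps a table that assigns an action to each recent history of prices. In each period it sees one history and revises the corresponding entry. Entries for common histories move quickly, while entries for rare histories lag behind. Can this lag alone stop two algorithms from learning the competitive outcome?

Possnig (2022) studies actor-critic Q-learning (ACQ) in a repeated Cournot duopoly, with every entry revised in every period. Propositions 3 and 4 of that paper separate two kinds of state variable. A "direction-switching" state, which depends on arbitrarily old prices, can make the repeated Cournot equilibrium unstable. A state consisting of the last price cannot. This suggests that a regulator might protect competition by limiting recall.

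When all entries are revised together, the second result extends to recall of any length. This paper shows where the extension stops under *on-path* updating, in which only the visited entry is revised. I consider two symmetric firms that remember the last $k$ values of an informative binary public signal. Their critics are exact and the Cournot equilibrium is statically stable. There are three main results.

First, **two periods of recall are safe and three are not** (Proposition 3). In every two-price market that is regular in Possnig's sense, Cournot is stable for $k\le2$ at every discount factor $\delta$. Whenever $\delta+\dots+\delta^k>2$, it is unstable in some regular market, unless the stepsizes exactly offset the visit frequencies.

Second, **long recall destabilizes Cournot in textbook markets, however noisy** (Proposition 4). Take linear demand with normal shocks of any variance, and let firms record whether the price fell below a trigger. Suppose the trigger is above the Cournot price and at most the monopoly price. With stepsizes $t^{-b}$, $1/2<b<1$, firms with long enough recall and enough patience converge to Cournot with probability zero. A nearly complete correction for visit frequencies does not help. If the stepsize at the $n$th visit to a state is $1/n$, Cournot is always stable. If it is $n^{-b}$ with $b$ slightly below one, long recall and patience make Cournot unstable in any given market whose signal is not a fair coin at equilibrium.

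Third, **the recall needed is governed by the inverse of the signal's information** (Proposition 5). Instability requires $k>1/\mathcal I$, where $\mathcal I$ is a normalized Fisher information. In a family of markets with $\mathcal I\to0$, recall $10/\mathcal I$ suffices for patient firms.

The mechanism is as follows. Two histories that differ only in their oldest signal face the same future. If their entries move at the same speed, they merge, and dependence on the past unravels one signal at a time. Under on-path updating the rarer entry lags, and a lagging entry acts as a commitment. Suppose low prices are rare and both firms cut output after a run of high prices. The other entries still prescribe Cournot, so a low price starts $k$ periods of Cournot reversion. In a regular market, each period of reversion supplies less than half of the incentive needed to sustain the cut, which explains the number three.

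In noisy markets the instability involves many states moving at different speeds. The linearization has dimension $2^{k+1}$. I show that, at $\delta=1$, part of its spectrum is given by the zeros of one explicit polynomial of degree at most $k+1$.

### Relation to the Literature

The closest work is Possnig (2022), from which I take the ACQ rule, the class of regular markets, and the observation that nilpotency explains stability under one-period recall. Possnig (2026) relates monitoring and market primitives to stability in a Bertrand game.

For finite action sets, Ashkenazi-Golan et al. (2024) prove that strict finite-state public equilibria attract Q-learners and gradient learners who start nearby. Every deviation from repeated Cournot play is strictly unprofitable. My results therefore show that the corresponding statement fails for actor-critic and gradient learners with continuous quantities. Wang and Wu (2026) find that long recall selects collusive equilibria under belief testing when monitoring is accurate. Here the learning rule is different and monitoring may be arbitrarily poor.

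The simulated Q-learners of Calvano et al. (2021) update on path. Asker, Fershtman and Pakes (2022) and Banchio and Mantegazza (2022) study unequal updating across *actions*, which distorts value estimates. Conjeaud, Abel and Kalogeratos (2026) study asynchrony across *firms*. In this paper values are exact, firms move simultaneously, and the asynchrony is across *states*.

That unequal speeds can destroy stability is an old observation (Arrow and McManus 1958). It arises in asynchronous stochastic approximation (Borkar 1998) and in games with player-specific learning rates (Chasnov et al. 2019). The speeds here cannot be chosen freely, since they are generated by the price process. I credit the sources of particular proof techniques where they are used.

Section 2 gives the model, and Section 3 links the algorithm to a matrix. Section 4 contains the main results and an example. Section 5 concludes. Appendix A develops the linear algebra, and Appendix B contains the remaining proofs.

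## 2. Multi-Agent Learning on the Path of Play

Two firms choose quantities in $[0,M]$ and discount by $\delta\in(0,1)$. A firm that produces $q$ against $q'$ earns $u(q,q')$ in expectation. A public signal $y\in\{0,1\}$ then equals $1$ with probability $h(q+q')\in(0,1)$. Subscripts on $u$ denote partial derivatives.

**Definition 1.** *A market is a pair $(u,h)$ of $C^2$ functions with a quantity $q_N\in(0,M)$ that uniquely maximizes $u(\cdot,q_N)$, such that at $(q_N,q_N)$*
$$u_{11}<-|u_{12}|,\qquad u_2\neq0,\qquad h'\neq0 .$$

The first inequality is static stability. The other two say that output affects both the rival and the signal. The next definition restates Definition 6 of Possnig (2022).

**Definition 2.** *A regular market has two prices $P_L<P_H$, with $y=1$ denoting $P_L$, and*
$$u(q,q')=qP(q+q')-c(q),\qquad P(Q)=P_H-(P_H-P_L)h(Q).$$
*Here $h$ and $c$ are $C^2$, $h'>0$ on $[0,2M)$, and $c$ is convex with $c(0)=0<c'(0)$. For some $\bar Q\in(0,2M)$,*
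$$P(\bar Q)<c'(0)<P(0),\qquad P'(Q)+QP''(Q)\le0\ \text{ on }[0,\bar Q].$$

The state $s=(y_1,\dots,y_k)\in S=\{0,1\}^k$ lists the last $k\ge1$ signals, oldest first. Write $sy=(y_2,\dots,y_k,y)$ for its successor and $|s|$ for its number of ones. A policy is a vector $\rho^i\in\mathbb R^S$, truncated to $[0,M]$ when played or evaluated. Firm $i$'s value against $\rho^j$ solves
$$V^i(s)=\max_{q\in[0,M]}\Big\{u(q,\rho^j(s))+\delta V^i(s0)+\delta h\big(q+\rho^j(s)\big)\big[V^i(s1)-V^i(s0)\big]\Big\}.\tag{1}$$
Let $B^i(\rho)(s)$ be a measurably selected maximizer, and put $F(\rho)=B(\rho)-\rho$. Let $n_t(s)$ count the visits to $s$ in periods $1,\dots,t$.

**Definition 3.** *Fix $b\in(1/2,1]$ and $\kappa\in[0,1]$. Under on-path ACQ, each firm revises only its entry for the current state $s_t$:*
$$\rho^i_{t+1}(s_t)=\rho^i_t(s_t)+t^{-b}\Big(\frac{n_t(s_t)}{t}\Big)^{\kappa-1}\Big[F^i(\rho_t)(s_t)+\xi^i_{t+1}\Big].\tag{2}$$
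*The $\xi^i_t$ are i.i.d. centered normal variables with positive variance, independent of the signal shocks.*

This is the exact-critic recursion (15) of Possnig (2022), applied to the visited state. The parameter $\kappa$ covers three natural rules:

- $\kappa=1$ gives the common stepsize $t^{-b}$.
- $\kappa=1-b$ gives the visit-count stepsize $n_t(s_t)^{-b}$, as in Even-Dar and Mansour (2003).
- $\kappa=0$ offsets the visit frequencies exactly, so that all entries move at the same average speed, as they do under simultaneous revision.

## 3. Limiting Behavior

Let $\rho_N$ be the profile that plays $q_N$ in every state. Put $\eta=h(2q_N)$ and $\eta'=h'(2q_N)$. Under $\rho_N$, state $s$ has frequency $\pi(s)=\eta^{|s|}(1-\eta)^{k-|s|}$, so its entry moves at average speed $\pi(s)^\kappa$. Let $D=\operatorname{diag}(\pi(s)^\kappa)$, let $J$ be the Jacobian of $F$ at $\rho_N$, and set
$$\mathcal A=\begin{pmatrix}D&0\\0&D\end{pmatrix}J .$$

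**Definition 4.** *The profile $\rho_N$ is stable if every eigenvalue of $\mathcal A$ has negative real part. It is unstable if some eigenvalue has positive real part, and hyperbolic if none has zero real part. It is unstable for patient firms if it is unstable and hyperbolic for all $\delta$ in some interval $(\bar\delta,1)$.*

The cutoff $\bar\delta$ may depend on the market, on $\kappa$ and on $k$.

**Proposition 1.** *If $b<1$ and $\rho_N$ is unstable and hyperbolic, then $\Pr[\rho_t\to\rho_N]=0$ from every initial condition.*

*Proof sketch.* On the event of convergence, hyperbolicity keeps the distance from $\rho_N$ of the same order as the recent noise. But noise accumulates and is amplified along an unstable direction. Results of this kind go back to Pemantle (1990) and Brandière and Duflo (1996). Appendix B.1 gives a full proof that covers the state-dependent stepsizes in (2).

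For $f:S\to\mathbb C$, define
$$Tf(s)=\eta f(s1)+(1-\eta)f(s0),\qquad \nabla f(s)=f(s1)-f(s0).$$
Since $T^kf$ is constant,
$$K:=\delta\nabla(I-\delta T)^{-1}=\sum_{n=1}^{k}\delta^n\nabla T^{n-1}.\tag{3}$$
The operator $K$ maps a change in state payoffs to the resulting change in the value of producing signal $1$.

**Lemma 1.** *The map $F$ is $C^1$ near $\rho_N$. On the subspaces of perturbations $(x,\pm x)$, the matrix $\mathcal A$ acts as a positive multiple of*
$$D(\theta_\pm K-I),\qquad\text{where}\quad\theta_\pm=\mp\frac{u_2\,\eta'}{u_{11}\pm u_{12}} .$$
*Its entries are polynomials in $\delta$. If it has an eigenvalue with positive real part at $\delta=1$, then $\rho_N$ is unstable for patient firms.*

The numbers $\theta_+$ and $\theta_-$ have opposite signs. Exchanging the labels of the two signals replaces $\eta$ by $1-\eta$ and reverses both signs.

**Lemma 2.** *A regular market satisfies Definition 1, and*
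$$-\tfrac12(1-\eta)<\theta_+<0<\theta_-<1-\eta .$$

## 4. Recall and the Stability of Cournot

I begin with the case of equal speeds, where Possnig's nilpotency argument extends directly.

**Proposition 2.** *If $\kappa=0$ or $\eta=1/2$, then $\rho_N$ is stable for all $k$ and $\delta$.*

*Proof.* If $f$ depends only on the last $n\ge1$ signals, then $Kf$ depends only on the last $n-1$. Also, $K$ annihilates constants, so $K$ is nilpotent. In both cases $D$ is a positive multiple of $I$, and Lemma 1 applies. ∎

With unequal speeds, a guarantee for all regular markets extends exactly one period beyond one-period recall.

**Proposition 3.**

*(a) If $k\le2$, then $\rho_N$ is stable in every regular market, for all $\delta$ and $\kappa$.*

*(b) If $\kappa>0$ and $\delta+\dots+\delta^k>2$, there is a regular market in which $\rho_N$ is unstable. This covers every $k\ge3$ when $\delta\ge0.82$.*

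The markets in part (b) have a rare and very informative low price. The next result needs neither feature, and does not assume regularity.

**Proposition 4.** *Take any market with $\eta\ne1/2$, and let $\kappa>0$. Label the signals so that $\eta<1/2$, and put $\theta=\min\{\theta_+,\theta_-\}<0$. Suppose that*
$$\eta+\theta<\frac{\eta^{1+2\kappa}}{\eta^{1+2\kappa}+(1-\eta)^{1+2\kappa}} .\tag{4}$$
*Then there is $k_0$ such that, for every $k\ge k_0$, the profile $\rho_N$ is unstable for patient firms.*

*Proof sketch.* A perturbation that grows like $e^{\lambda t}$ acts on values as though the probability of signal $1$ in state $s$ were
$$\eta+\theta\,\frac{\pi(s)^\kappa}{\lambda+\pi(s)^\kappa}.$$
This complex number is close to $\eta+\theta$ in fast states and to $\eta$ in slow states. It depends on $s$ only through $|s|$, which gives the resulting chain an explicit invariant measure. At $\delta=1$, $\lambda$ is an eigenvalue whenever that measure has total mass zero. For large $k$ the mass is essentially the sum of a fast part and a slow part. Condition (4) lets them cancel at a point with $\operatorname{Re}\lambda>0$. The full proof is in Appendix B.3.

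In a regular market, Possnig's condition for the price-driven direction-switching state to destabilize Cournot implies $\eta+\theta_+<0$. Lemma 2 then gives $\eta<1/3$, so (4) holds for every $\kappa>0$. But (4) is much weaker, since its right side tends to $\eta$ as $\kappa\to0$. Taking $\kappa=1-b$ gives the following.

**Corollary 1.** *Take any market with $\eta\ne1/2$, and use the stepsizes $n_t(s_t)^{-b}$. If $b=1$, then $\rho_N$ is stable for all $k$ and $\delta$. For each $b<1$ sufficiently close to one, each sufficiently large $k$, and then each $\delta$ sufficiently close to one, $\Pr[\rho_t\to\rho_N]=0$.*

Condition (4) also holds with a common stepsize in a linear version of the model of Green and Porter (1984). Let $M=1$, and let the price net of marginal cost be $1-Q+\sigma Z$, with $Z$ standard normal. The expected net price is $1/3$ under Cournot and $1/2$ under monopoly. The signal records whether the net price fell below a trigger $\bar p$.

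**Corollary 2.** *In this market, fix any $\sigma>0$, $\bar p\in(1/3,1/2]$, $\kappa\in(0,1]$ and $b<1$. For each sufficiently large $k$, and then each $\delta$ sufficiently close to one, $\Pr[\rho_t\to\rho_N]=0$.*

*Proof.* Let $\Phi$ and $\phi$ be the standard normal distribution and density, and put $x=(\bar p-1/3)/\sigma\in(0,1/(6\sigma)]$. With $y=1$ denoting a low price,
$$\eta=\Phi(x)>\tfrac12,\qquad \theta_-=\frac{\phi(x)}{3\sigma}\ge2x\phi(x).$$
After exchanging labels, (4) holds if $\eta+\theta_-\ge1$. Otherwise it is equivalent to $\operatorname{logit}(\eta+\theta_-)>(1+2\kappa)\operatorname{logit}\eta$, where $\operatorname{logit}p=\log(p/(1-p))$.

Put $\ell=\operatorname{logit}\Phi$. Then $\ell'(x)=r(x)+r(-x)$, where the normal hazard rate $r=\phi/(1-\Phi)$ is convex on $\mathbb R$ (Sampford 1953). So $\ell'$ increases on $[0,\infty)$, and $\ell(x)\le x\ell'(x)$. By strict convexity of the logit on $[1/2,1)$,
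$$\operatorname{logit}(\eta+\theta_-)>\ell(x)+\frac{\theta_-}{\eta(1-\eta)}\ge\ell(x)+2x\ell'(x)\ge3\ell(x).$$
Now apply Propositions 4 and 1. ∎

**Remark 1 (Gradient learners).** The same instability arises in the gradient class of Possnig (2022, Appendix A.1), although those learners revise all entries at once. Let $W^i$ be firm $i$'s discounted payoff. Its derivative with respect to $\rho^i(s)$ is the discounted occupancy of $s$ times $u_1+\delta h'\nabla W^i(s)$. The second factor vanishes at $\rho_N$, and $W^i$ agrees there with $V^i$ to first order. The Jacobian is therefore a positive multiple of $\mathcal A$ with the normalized occupancies in place of $D$. These tend to $\pi$ as $\delta\to1$. The proof of Proposition 4 finds an unstable eigenvalue at $\delta=1$. Hence, if (4) holds with $\kappa=1$ and $k\ge k_0$, the gradient dynamics are linearly unstable at $\rho_N$ for $\delta$ near one, whatever the initial state.

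Noise does raise the recall and patience that instability requires. Define
$$\mathcal I=\frac{\max\{\theta_+^2,\theta_-^2\}}{\eta(1-\eta)} .$$
With linear demand and cost, $\mathcal I$ is the Fisher information in one signal about the logarithm of one firm's output.

**Proposition 5.**

*(a) In any market and for any $\kappa$, the profile $\rho_N$ is stable if $\mathcal I\,(\delta^2+\delta^4+\dots+\delta^{2k})<1$. In particular, instability requires both $k>1/\mathcal I$ and $\delta^2>1/(1+\mathcal I)$.*

*(b) For each $\kappa>0$ there are regular markets with linear demand and cost, and with arbitrarily small $\mathcal I$, in which $\rho_N$ is unstable for patient firms at every $k\ge10/\mathcal I$.*

### 4.1. Example: No Learnable Policy

Let
$$P_L=0,\qquad P_H=\tfrac{17}{14},\qquad h(Q)=\frac{2+14Q}{17},\qquad c(q)=\frac q{14},\qquad M=\tfrac{13}{25}.$$
This market is regular, with $u(q,q')=q(1-q-q')$ and $q_N=1/3$.

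**Proposition 6.** *In this market the following hold.*

*(a) For all $k$ and $\delta$, every solution of the simultaneous-revision dynamics $\dot\rho=F(\rho)$ converges to $\rho_N$. In particular, $\rho_N$ is the only Markov-perfect equilibrium on $S$.*

*(b) Let $\kappa=1$, $b<1$ and $k\ge20$. For $\delta$ sufficiently close to one, the on-path policies $\rho_t$ almost surely have no limit.*

The two parts have the same payoffs, information and critics. They differ in which entries of the table are revised.

## 5. Conclusion

Whether bounded recall protects the Cournot equilibrium depends on the updating rule. Equal speeds preserve stability at every recall. Under on-path updating, recall of at most two preserves it in all regular markets, and that bound cannot be raised. Long recall can destroy stability for patient firms even when prices reveal almost nothing about output.

I have not shown that (4) is necessary for instability, and Proposition 4 gives no explicit cutoff for the discount factor. I also make no claim about the speed of escape from Cournot or about the profits earned afterwards. Proposition 6 shows that a list of stable equilibria cannot always answer the latter question, because the list may be empty.

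## References

Arrow, K. J. and M. McManus (1958). "A note on dynamic stability". *Econometrica* 26, 448–454.

Ashkenazi-Golan, G., D. Mergoni Cecchelli, E. Plumb and C. Possnig (2024). "The bounds of algorithmic collusion: Q-learning, gradient learning, and the folk theorem". arXiv:2411.12725, revised version.

Asker, J., C. Fershtman and A. Pakes (2022). "Artificial intelligence, algorithm design, and pricing". *AEA Papers and Proceedings* 112, 452–456.

Banchio, M. and G. Mantegazza (2022). "Artificial intelligence and spontaneous collusion". arXiv:2202.05946.

Bhaskar, V. (1998). "Informational constraints and the overlapping generations model: folk and anti-folk theorems". *Review of Economic Studies* 65, 135–149.

Biskup, M., C. Borgs, J. T. Chayes, L. J. Kleinwaks and R. Kotecký (2000). "General theory of Lee–Yang zeros in models with first-order phase transitions". *Physical Review Letters* 84, 4794–4797.

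Borkar, V. S. (1998). "Asynchronous stochastic approximations". *SIAM Journal on Control and Optimization* 36, 840–851.

Brandière, O. and M. Duflo (1996). "Les algorithmes stochastiques contournent-ils les pièges?" *Annales de l'I.H.P. Probabilités et Statistiques* 32, 395–427.

Calvano, E., G. Calzolari, V. Denicolò and S. Pastorello (2021). "Algorithmic collusion with imperfect monitoring". *International Journal of Industrial Organization* 79, 102712.

Chasnov, B., L. J. Ratliff, E. Mazumdar and S. A. Burden (2019). "Convergence analysis of gradient-based learning with non-uniform learning rates in non-cooperative multi-agent settings". arXiv:1906.00731.

Conjeaud, I., G. Abel and A. Kalogeratos (2026). "Algorithmic collusion under asynchronous price updating". arXiv:2608.01406.

Even-Dar, E. and Y. Mansour (2003). "Learning rates for Q-learning". *Journal of Machine Learning Research* 5, 1–25.

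Green, E. J. and R. H. Porter (1984). "Noncooperative collusion under imperfect price information". *Econometrica* 52, 87–100.

Pemantle, R. (1990). "Nonconvergence to unstable points in urn models and stochastic approximations". *Annals of Probability* 18, 698–712.

Possnig, C. (2022). "Reinforcement learning and collusion". Working paper, University of British Columbia, version of September 28.

Possnig, C. (2026). "Monitoring, market primitives, and the stability of algorithmic collusion". University of Waterloo Working Paper 26005.

Sampford, M. R. (1953). "Some inequalities on Mill's ratio and related functions". *Annals of Mathematical Statistics* 24, 130–132.

Sugaya, T. and A. Wolitzky (2023). "Monitoring versus discounting in repeated games". *Econometrica* 91, 1727–1761.

Wang, H. and M. Wu (2026). "How learning selects equilibria and when it leads to collusion". arXiv:2610.36306.

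## Appendix A. On-Path Dynamics: Stability

### A.1. Proof of Lemma 1

The value $V^i$ is continuous in $\rho$, and is constant across states at $\rho_N$. Near $\rho_N$, the objective in (1) is therefore a constant plus a $C^2$-small perturbation of $u(\cdot,q_N)$. Its maximizer is unique, lies near $q_N$, and solves $u_1+\delta h'\nabla V^i=0$.

Linearize this condition and (1) at $\rho_N$, where $u_1=0$ and $\nabla V^i=0$. For a perturbation $x^j$ of the rival's policy,
$$(I-\delta T)\,dV^i=u_2x^j,\qquad u_{11}\,dB^i+u_{12}x^j+\delta\eta'\nabla dV^i=0 .$$
This system is nonsingular in $(dV^i,dB^i)$. By the implicit function theorem $B$ is $C^1$, with
$$dB^i=-(u_{12}I+u_2\eta'K)\,x^j/u_{11}.$$
Thus $\mathcal A$ acts on $(x,\pm x)$ as $(1\pm u_{12}/u_{11})D(\theta_\pm K-I)$, and the scalar factor is positive.

By (3), $\mathcal A$ is polynomial in $\delta$. So is
$$\det(\mathcal A\otimes I+I\otimes\mathcal A)=\prod_{l,l'}(\lambda_l+\lambda_{l'}),$$
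where the $\lambda_l$ are the eigenvalues of $\mathcal A$. This polynomial is nonzero at $\delta=0$, and vanishes whenever an eigenvalue has zero real part. Hence $\rho_N$ is hyperbolic for all but finitely many $\delta$. The last claim follows from continuity of eigenvalues. ∎

### A.2. Proof of Lemma 2

At a symmetric profile with $Q=2q\le\bar Q$,
$$u_{11}+u_{12}=3P'+QP''-c''\le2P'<0,\qquad u_{11}-u_{12}=P'-c''\le P'<0 .$$
Since $u_1(0,0)>0>u_1(\bar Q/2,\bar Q/2)$, there is $q_N\in(0,\bar Q/2)$ with $u_1(q_N,q_N)=0$. The function $u(\cdot,q_N)$ is strictly concave while total output is at most $\bar Q$, and strictly decreasing afterwards. So $q_N$ is its unique maximizer, and Definition 1 holds.

As $u_2=q_NP'$, the displayed inequalities give
$$-q_N\eta'/2\le\theta_+<0<\theta_-\le q_N\eta'.$$
Finally, $c'(q_N)>P(\bar Q)>P_L$, so the first-order condition yields
$$q_N\eta'=\frac{P(2q_N)-c'(q_N)}{P_H-P_L}<\frac{P(2q_N)-P_L}{P_H-P_L}=1-\eta .\qquad∎$$

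### A.3. Complex Transition Probabilities

Let $D=\operatorname{diag}(d_s)$ be positive, let $\theta$ be real, and take $\lambda\notin\{-d_s\}$. Define
$$p_s=\eta+\theta\frac{d_s}{\lambda+d_s},\qquad T_\lambda f(s)=p_sf(s1)+(1-p_s)f(s0).$$
Since $T_\lambda$ fixes constants, it induces an operator $\widetilde T_\lambda$ on functions modulo constants.

**Lemma 3.** *For $\delta\in[0,1]$,*
$$\det\big(\lambda I-D(\theta K-I)\big)=\det(I-\delta\widetilde T_\lambda)\prod_s(\lambda+d_s).$$

*Proof.* Put $G=(\lambda I+D)^{-1}D$, so that $T_\lambda=T+\theta G\nabla$. The left side equals $\det(\lambda I+D)\det(I-\theta GK)$. For $\delta<1$,
$$(I-\theta GK)(I-\delta T)=I-\delta T_\lambda .$$
Now $\det(I-\delta T_\lambda)=(1-\delta)\det(I-\delta\widetilde T_\lambda)$. Also $\det(I-\delta T)=1-\delta$, because $T$ is nilpotent modulo constants. The case $\delta=1$ follows by continuity. ∎

For the rest of this appendix, suppose $\eta<1/2$, $\kappa>0$ and $\theta<0$. Put
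$$\tau=\Big(\frac\eta{1-\eta}\Big)^\kappa\in(0,1),\qquad \alpha=\frac{\eta+\theta}{\eta},\qquad\beta=\frac{1-\eta-\theta}{1-\eta}>1,\qquad m=k+1 .$$
Rescale $D$ so that $d_s=\tau^{|s|}$. Let $N$ be binomial with parameters $(m,\eta)$, and define the polynomial
$$R_m(z)=\mathbb E\Big[\prod_{0\le j<N}(1+\alpha\tau^jz)\prod_{N\le j<m}(1+\beta\tau^jz)\Big].\tag{5}$$

**Lemma 4.** *If $R_m(z)=0$ and $\operatorname{Re}z>0$, then $1/z$ is an eigenvalue of $D(\theta K-I)$ at $\delta=1$.*

*Proof.* Put $\lambda=1/z$, and write $p_n$ for the value of $p_s$ when $|s|=n$. Then
$$p_n=\eta\,\frac{1+\alpha\tau^nz}{1+\tau^nz},\qquad 1-p_n=(1-\eta)\frac{1+\beta\tau^nz}{1+\tau^nz}\neq0 .$$
Define
$$w_n=\prod_{0\le j<n}p_j\prod_{n\le j<m}(1-p_j),\qquad \nu(s)=w_{|s|}+w_{|s|+1}.$$
If $|s|=n$, then $\nu(s)=\prod_{j<n}p_j\prod_{n<j<m}(1-p_j)$. Hence $\nu(0,\dots,0)\ne0$, and
$$\nu(s)(1-p_n)=w_n,\qquad \nu(s)p_n=w_{n+1}.$$

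A transition corresponds to a word of length $k+1$. These identities say that the flow of $\nu$ along a transition is $w_l$, where $l$ is the number of ones in its word. The two transitions into a state $s'$ have words $(0,s')$ and $(1,s')$. Their total flow is $w_{|s'|}+w_{|s'|+1}=\nu(s')$, so $\nu T_\lambda=\nu$. For real probabilities, this is the usual invariance of a Gibbs sampler's target distribution.

By Pascal's rule,
$$\sum_s\nu(s)=\sum_{n=0}^m\binom mn w_n=\frac{R_m(z)}{\prod_{j<m}(1+\tau^jz)}=0 .$$
So $\nu$ annihilates constants, and is a left eigenvector of $\widetilde T_\lambda$ with eigenvalue one. Apply Lemma 3. ∎

**Lemma 5.** *If a real polynomial $1+c_1z+c_2z^2+c_3z^3+\cdots$ has no zero with positive real part, then $c_1\ge0$ and $c_1c_2\ge c_3$.*

*Proof.* The polynomial is a product of factors $1+az+a'z^2$ with $a,a'\ge0$, each of which satisfies both inequalities. For a product of polynomials with coefficients $(c_n)$ and $(e_n)$, the linear coefficient is $c_1+e_1$. The difference between the two sides of the second inequality is
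$$(c_1c_2-c_3)+(e_1e_2-e_3)+c_1e_1(c_1+e_1).$$
Induction on the number of factors completes the proof. ∎

Write $\mu(x)=1-\eta+\eta\tau^x$, so that $\mathbb E\,\tau^{xN}=\mu(x)^m$. By Jensen's inequality, $\mu(x)^{1/x}$ is strictly increasing for $x>0$. Direct expansion gives
$$\mu(3)-\mu(1)\mu(2)=\eta(1-\eta)(1-\tau)(1-\tau^2)>0.\tag{6}$$

When $\alpha>0$, define
$$f(z)=\prod_{j\ge0}\frac{1+\beta\tau^jz}{1+\alpha\tau^jz}.$$
Then (5) becomes
$$R_m(z)=\frac{\prod_{j<m}(1+\alpha\tau^jz)}{f(\tau^mz)}\;\mathbb E f(\tau^Nz).\tag{7}$$
So $R_m$ and $\mathbb Ef(\tau^Nz)$ have the same zeros in the right half-plane.

**Lemma 6.** *Suppose $\alpha=\beta\tau^3$. Then $R_m$ has a zero with positive real part if*
$$\Big(\frac{\mu(3)}{\mu(1)\mu(2)}\Big)^m>\big(\tau^{-1}+1+\tau\big)^2 .\tag{8}$$

*Proof.* The product telescopes to $f(z)=(1+\beta z)(1+\beta\tau z)(1+\beta\tau^2z)$. With $v=1+\tau+\tau^2$,
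$$\mathbb Ef(\tau^Nz)=1+v\,\mu(1)^m\beta z+\tau v\,\mu(2)^m(\beta z)^2+\tau^3\mu(3)^m(\beta z)^3 .$$
Under (8), this cubic violates the second inequality of Lemma 5. ∎

## Appendix B. Proofs

### B.1. Proof of Proposition 1

Put $x_t=\rho_t-\rho_N$, $a_t=t^{-b}$ and $\mathcal E=\{x_t\to0\}$. Suppose that $\Pr[\mathcal E]>0$.

Generate the period-$t$ signal as $\mathbf 1\{U_t\le h(Q_t)\}$, where $Q_t$ is total output and the $U_t$ are i.i.d. uniform and independent of $\xi$. Let $\bar s_t$ be the state generated by the reference signals $\mathbf 1\{U_t\le\eta\}$. Let $G_t$ and $\bar G_t$ be diagonal matrices whose entries, for each firm, are
$$(n_t(s)/t)^{\kappa-1}\mathbf 1\{s_t=s\}\qquad\text{and}\qquad\pi(s)^{\kappa-1}\mathbf 1\{\bar s_t=s\}.$$
Extend $\xi_t$ to a vector with one independent normal entry for each firm and state. Then (2) reads
$$x_{t+1}=x_t+a_tG_t(J_tx_t+\xi_{t+1}),\qquad J_t=J+\frac{(F(\rho_t)-Jx_t)x_t^{\top}}{|x_t|^2},$$
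with $J_t=J$ if $x_t=0$. On $\mathcal E$ we have $J_t\to J$.

**Step 1: Averaging.** Divide time into consecutive blocks $\mathcal T_j=[t_j,t_{j+1})$, each as short as possible subject to $\sum_{\mathcal T_j}a_t\ge1$. Put $\sigma_j^2=\sum_{\mathcal T_j}a_t^2$. Because $b<1$, we have $t_{j+1}/t_j\to1$, $\sigma_j^2\sim a_{t_j}$ and $\sigma_{j+1}/\sigma_j\to1$.

The series $\sum_ta_t(\bar G_t-\mathbb E\bar G_t)$ converges almost surely, since it splits into $k$ series of independent terms and $\sum a_t^2<\infty$. For each small rational $\varepsilon>0$, so does $\sum_ta_t(\mathbf 1\{|U_t-\eta|\le\varepsilon\}-2\varepsilon)$. On $\mathcal E$, the true and reference signals eventually differ only when $|U_t-\eta|\le\varepsilon$. Together with the strong law, this shows that on $\mathcal E$
$$n_t/t\to\pi,\qquad\sum_{t\in\mathcal T_j}a_t\|G_t-\bar G_t\|\to0 .$$

In what follows, replace $G_t$ and $J_t$ by zero whenever either norm exceeds a large fixed constant. On $\mathcal E$ this affects finitely many periods. For $t\in\mathcal T_j$, put
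$$r_t=a_{t_j}+\dots+a_t,\qquad\Psi_t=(I+a_tG_tJ_t)\cdots(I+a_{t_j}G_{t_j}J_{t_j}).$$
On $\mathcal E$, the partial sums of $a_t(G_tJ_t-\mathcal A)$ within a block tend to zero uniformly. Summation by parts and Gronwall's inequality give $\max_{t\in\mathcal T_j}\|\Psi_t-e^{r_t\mathcal A}\|\to0$. So on $\mathcal E$ the vectors $X_j=x_{t_j}$ satisfy
$$X_{j+1}=\big(e^{\mathcal A}+o(1)\big)(X_j+\zeta_j),\qquad \zeta_j=\sum_{t\in\mathcal T_j}a_t\Psi_t^{-1}G_t\xi_{t+1}.\tag{9}$$

For large $j$, the coefficients $\Psi_t^{-1}G_t$ are bounded and are known before $\xi_{t+1}$ is drawn. Hence $\mathbb E|\zeta_j|^2\le C\sigma_j^2$. Define
$$\bar\zeta_j=\sum_{t\in\mathcal T_j}a_te^{-r_t\mathcal A}\bar G_t\xi_{t+1}.$$
The martingale sum $\zeta_j-\bar\zeta_j$ has predictable variation $o(\sigma_j^2)$ on $\mathcal E$. Stopping it before that variation exceeds $\varepsilon\sigma_j^2$ and applying Chebyshev's inequality shows that $\zeta_j-\bar\zeta_j=o_P(\sigma_j)$ on $\mathcal E$.

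**Step 2: $X_j/\sigma_j$ is tight on $\mathcal E$.** Write $X_{j+1}=e^{\mathcal A}X_j+v_j$. For any $\varepsilon>0$, (9) gives $|v_j|\le\varepsilon|X_j|+C|\zeta_j|$ from some random $j_0$ on.

The sequence $X_j$ is bounded on $\mathcal E$, and $\mathcal A$ is hyperbolic. Solve the stable component forward and the unstable component backward. For constants $C$ and $\omega_0<1$, this gives
$$|X_l|\le C\omega_0^{\,l-j_0}|X_{j_0}|+C\sum_{i\ge j_0}\omega_0^{|i-l|}|v_i|,\qquad l\ge j_0 .$$
Fix $\omega\in(\omega_0,1)$, multiply by $\omega^{|l-j|}$, and sum over $l\ge j_0$. For small $\varepsilon$, the terms $\varepsilon|X_i|$ can be absorbed on the left. Thus, for $j\ge j_0$,
$$|X_j|\le C'\omega^{\,j-j_0}|X_{j_0}|+C'\sum_{i\ge j_0}\omega^{|i-j|}|\zeta_i| .$$
Since $\sigma_{j+1}/\sigma_j\to1$ and $\mathbb E|\zeta_i|=O(\sigma_i)$, the first term is $o(\sigma_j)$ and the second is $O_P(\sigma_j)$. So there is $R$ with
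$$\liminf_j\Pr\big[\mathcal E,\ |X_j|\le R\sigma_j\big]\ge\Pr[\mathcal E]/2 .$$

**Step 3: Contradiction.** Let $w$ be a unit row vector with $w\mathcal A=\lambda w$ and $\operatorname{Re}\lambda>0$. Fix $n\ge1$. By (9) and tightness, on $\mathcal E$,
$$Y_j:=wX_j+\sum_{i=0}^{n-1}e^{-i\lambda}w\bar\zeta_{j+i}=e^{-n\lambda}wX_{j+n}+o_P(\sigma_j).$$
Therefore
$$\liminf_j\Pr\big[|Y_j|\le2R\,e^{-n\operatorname{Re}\lambda}\sigma_j\big]\ge\Pr[\mathcal E]/2.\tag{10}$$

Now condition on all the $U_t$, and on $\xi_t$ for $t\le t_j$. Then $Y_j$ is a constant plus a centered complex Gaussian variable, whose second moment is at least that of $w\bar\zeta_j$. The reference states have limiting frequencies $\pi$ within blocks. So this moment eventually exceeds $c\sigma_j^2$, where $c>0$ is deterministic and independent of $n$. The real or the imaginary part then has variance at least $c\sigma_j^2/2$.

The upper limit of the probability in (10) is thus at most a constant times $R\,e^{-n\operatorname{Re}\lambda}$. This contradicts (10) for large $n$. ∎

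### B.2. Proof of Proposition 3

**Part (a).** Label the signals so that $\eta\le1/2$, and put $\tau=(\eta/(1-\eta))^\kappa\in(0,1]$. By Lemma 2, both $\theta_+$ and $\theta_-$ lie in $(-1/2,1)$ under this labeling. Let $\theta$ be either of them, and index $p$ and $d$ by $|s|$.

For $k=1$, the operator $\widetilde T_\lambda$ is multiplication by $p_1-p_0$. By Lemma 3 the characteristic polynomial is
$$\lambda^2+\big[d_0+d_1+\delta\theta(d_0-d_1)\big]\lambda+d_0d_1 .$$
Its coefficients are positive, so both roots have negative real part.

For $k=2$, use the coordinates $f(01)-f(00)$, $f(11)-f(10)$ and $f(10)-f(00)$. Then
$$\widetilde T_\lambda=\begin{pmatrix}-p_0&p_1&1\\-p_1&p_2&1\\p_1-p_0&0&0\end{pmatrix}.$$
With $x=\delta(p_0-p_1)$ and $y=\delta(p_1-p_2)$,
$$\det(I-\delta\widetilde T_\lambda)=(1+x)(1+y)+\delta\big[(1-p_1)x(1+y)+p_1y(1+x)\big].$$

Rescale so that $(d_0,d_1,d_2)=(1/\tau,1,\tau)$. Put $\varphi=\delta\theta(1-\tau)$ and $w=1+\tau+\varphi$. Then
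$$x=\frac{\varphi\lambda}{(\tau\lambda+1)(\lambda+1)},\qquad y=\frac{\varphi\lambda}{(\lambda+1)(\lambda+\tau)},\qquad p_1=\eta+\frac{\theta}{\lambda+1}.$$
Let $X=\tau\lambda^2+w\lambda+1$ and $Y=\lambda^2+w\lambda+\tau$, and note that $X-Y=(1-\tau)(1-\lambda^2)$. By Lemma 3, $\tau$ times the characteristic polynomial equals
$$XY+\delta\varphi\lambda\big[(1-\eta)Y+\eta X\big]+\varphi^2\lambda(1-\lambda)=\tau\lambda^4+c_3\lambda^3+c_2\lambda^2+c_1\lambda+\tau,$$
where
$$\begin{aligned}c_3&=w(1+\tau)+\delta\varphi(1-\eta+\eta\tau),\\ c_2&=1+\tau^2+w^2+\delta\varphi w-\varphi^2,\\ c_1&=w(1+\tau)+\delta\varphi\big(\eta+(1-\eta)\tau\big)+\varphi^2 .\end{aligned}$$
By the Routh–Hurwitz criterion, it suffices to show that $c_1,c_3>0$ and
$$c_2>\tau\Big(\frac{c_1}{c_3}+\frac{c_3}{c_1}\Big).\tag{11}$$

*Case $0\le\varphi\le1$.* Since $\varphi+\varphi^2\le w$, both $c_1$ and $c_3$ lie in $[w(1+\tau),2w(1+\tau)]$. The right side of (11) is then at most $3\tau$, while $c_2\ge1+\tau^2+(1+\tau)^2\ge6\tau$.

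*Case $-(1-\tau)/2\le\varphi<0$.* Both $c_1$ and $c_3$ are at most $(1+\tau)^2$. Both are at least
$$w(1+\tau)+\varphi\ge\tfrac12(5\tau+3\tau^2)\ge2\tau(1+\tau).$$
So the right side of (11) is at most $\tau+(1+\tau)/2=\frac12+\frac32\tau$. Since $w\ge1/2$ and $w+\varphi\ge2\tau$,
$$c_2\ge1+\tau^2+w(w+\varphi)-\varphi^2\ge1+\tau^2+\tau-\tfrac14(1-\tau)^2>\tfrac34+\tfrac32\tau .$$
This proves (11).

**Part (b).** Choose $A\in(0,2)$ with $A(\delta+\dots+\delta^k)>4$. Choose $\bar Q$ and $M$ with $1/2<\log\bar Q<\log(2M)<1/A$. Let $P_L=0$ and $P_H=1$, and for large $n$ define
$$h_n(Q)=\frac{1+Q+A\log(1+Q^n)}{n},\qquad Q_n=n^{2/n}.$$
Let marginal cost be the constant $c_n=1-h_n(Q_n)-Q_nh_n'(Q_n)/2$, so that $q_N=Q_n/2$ solves the first-order condition.

We have $h_n'>0$, and
$$Qh_n'(Q)=\frac Qn+\frac{AQ^n}{1+Q^n}$$
is increasing. Hence $P'+QP''\le0$ everywhere. As $n\to\infty$ we have $Q_n\to1$, and at $Q_n$,
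$$h_n\to0,\qquad Qh_n'\to A,\qquad (Qh_n')'\to0 .$$
So $c_n\to1-A/2\in(0,1)$. Also $P(0)\to1$, $P(\bar Q)\to1-A\log\bar Q<1-A/2$, and $h_n(2M)\to A\log(2M)<1$. The market is therefore regular for large $n$, with
$$\eta\to0,\qquad\theta_+=-\frac{q_N(h_n')^2}{2h_n'+(Qh_n')'}\to-\frac A4 .$$

Because $\kappa>0$, the matrix $D$ converges to the coordinate projection on the state $(0,\dots,0)$. By (3), the diagonal entry of $K$ at that state converges to $-(\delta+\dots+\delta^k)$. So $D(\theta_+K-I)$ converges to a matrix with one nonzero row, whose diagonal entry is
$$\tfrac A4(\delta+\dots+\delta^k)-1>0 .$$
By continuity of eigenvalues, $\rho_N$ is unstable for large $n$. ∎

### B.3. Proof of Proposition 4

Condition (4) is equivalent to $\alpha<\beta\tau^2$. By Lemmas 1 and 4, it suffices to show that $R_m$ has a zero with positive real part for all large $m$. Write $R_m(z)=1+c_1z+c_2z^2+\cdots$.

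**Case 1: $\alpha<0$.** From (5),
$$c_1=\frac{\alpha\big(1-\mu(1)^m\big)+\beta\big(\mu(1)^m-\tau^m\big)}{1-\tau}\longrightarrow\frac\alpha{1-\tau}<0 .$$
Lemma 5 applies.

**Case 2: $\alpha=0$.** From (5), $0\le c_n\le(\beta/(1-\tau))^n\mu(n)^m$. Also,
$$c_3\ge(\beta\tau)^3\,\mathbb E\big[\tau^{3N}\mathbf 1\{N\le m-3\}\big]\ge(\beta\tau)^3\mu(3)^m\Pr[N\le m-3],$$
because two decreasing functions of $N$ are nonnegatively correlated. By (6), $c_3>c_1c_2$ for large $m$, and Lemma 5 applies again.

**Case 3: $\alpha>0$.** Write $\alpha=\beta\tau^\gamma$, where $\gamma>2$. By (7), we need a zero of $\mathbb Ef(\tau^Nz)$. I find one by balancing two dominant terms, as in the theory of Lee–Yang zeros at a first-order transition (Biskup et al. 2000).

*Step 1: The dominant terms.* On $\mathbb H=\{z\neq0:\operatorname{Re}z\ge0\}$ define
$$\Theta(z)=f(z)\prod_{j\ge1}\frac{1+\tau^j/(\beta z)}{1+\tau^j/(\alpha z)} .$$
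This function is holomorphic and nonzero on a neighborhood of $\mathbb H$. Shifting the indices gives
$$\frac{\Theta(\tau z)}{\Theta(z)}=\frac{1+\alpha z}{1+\beta z}\cdot\frac{1+1/(\beta z)}{1+1/(\alpha z)}=\tau^\gamma .\tag{12}$$
Hence $|\Theta(z)|/|z|^\gamma$ is bounded above and away from zero on $\mathbb H$.

For $|z|\le1$ we have $f(z)=1+O(|z|)$. For $|z|\ge1$ we have $f(z)=\Theta(z)(1+O(1/|z|))$. Therefore
$$|f(z)-1-\Theta(z)|\le C\big(|z|+|z|^{\gamma-1}\big)\quad\text{on }\mathbb H.\tag{13}$$

*Step 2: Rescaling.* Choose the integer $l_m$ so that $\chi_m:=\mu(\gamma)^m\tau^{-\gamma l_m}$ lies in $(\tau^\gamma,1]$. By (12),
$$\mathbb E\,\Theta(\tau^{N-l_m}z)=\chi_m\Theta(z).$$
For $x\in\{1,\gamma-1\}$, strict monotonicity of $\mu(x)^{1/x}$ gives
$$\mathbb E\,\tau^{x(N-l_m)}\le\Big(\frac{\mu(x)}{\mu(\gamma)^{x/\gamma}}\Big)^m\longrightarrow0 .$$
With (13), this shows that
$$\mathbb Ef(\tau^{N-l_m}z)=1+\chi_m\Theta(z)+o(1),\tag{14}$$
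uniformly on compact subsets of $\mathbb H$.

*Step 3: For every $\chi>0$, the function $1+\chi\Theta$ has a zero with positive real part.* Let $L=\log\Theta$, defined by summing the principal logarithms of the factors. It is real on the positive axis. For $y>0$, the identity $\arctan(1/x)=\pi/2-\arctan x$ gives
$$\begin{aligned}\operatorname{Im}L(iy)&=\sum_{j\in\mathbb Z}\big[\arctan(\beta\tau^jy)-\arctan(\alpha\tau^jy)\big]\\&>\sum_{j\in\mathbb Z}\big[\arctan(\beta\tau^jy)-\arctan(\beta\tau^{j+2}y)\big]=\pi .\end{aligned}$$
The inequality uses $\alpha<\beta\tau^2$, and the last sum telescopes. In this step $\pi$ denotes the usual constant.

Consider the quarter annulus $r^{-1}\le|z|\le r$, $0\le\arg z\le\pi/2$. The function $\operatorname{Im}L-\pi$ is negative on one straight side and positive on the other. For large $r$, the function $\operatorname{Re}L+\log\chi$ is negative on the inner arc and positive on the outer arc. By the Poincaré–Miranda theorem, both functions vanish at some interior point. There $\chi\Theta=-1$.

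*Step 4: Conclusion.* Suppose that $R_m$ has no zero with positive real part for infinitely many $m$. Along a subsequence of these, $\chi_m\to\chi>0$. By (14) and Hurwitz's theorem, the nonconstant function $1+\chi\Theta$ has no zero in the open right half-plane. This contradicts Step 3. ∎

### B.4. Proof of Proposition 5

**Part (a).** The argument uses a variance decomposition of the kind that Sugaya and Wolitzky (2023) use to bound equilibrium incentives. Let $\|\cdot\|$ be the norm of complex $L^2(\pi)$. Since $\pi$ is stationary, every $x:S\to\mathbb C$ satisfies
$$\|x\|^2=\|Tx\|^2+\eta(1-\eta)\|\nabla x\|^2 .$$
Iterating gives $\eta(1-\eta)\sum_{n=1}^k\|\nabla T^{n-1}x\|^2\le\|x\|^2$. By (3) and the Cauchy–Schwarz inequality,
$$\|\theta_\pm K\|^2\le\mathcal I\,(\delta^2+\dots+\delta^{2k})<1 .$$

Suppose that $D(\theta_\pm K-I)x=\lambda x$ with $\operatorname{Re}\lambda\ge0$. Then $x=(\lambda I+D)^{-1}D\,\theta_\pm Kx$. The diagonal factor has entries of modulus at most one, so $x=0$.

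**Part (b).** For $\eta<1/2$, define $\theta<0$ by
$$\operatorname{logit}(\eta+\theta)=(1+3\kappa)\operatorname{logit}\eta ,$$
and put $\varepsilon=-3\theta$. Let $M=1$, $P_L=0$ and $P_H=1/\varepsilon$. Let the high price have probability $\eta-\varepsilon(Q-2/3)$, and let marginal cost be $\eta/\varepsilon-1/3$. Then $u(q,q')=q(1-q-q')$. As $\eta\uparrow1/2$ we have $\varepsilon\to0$, so the market is eventually regular.

Label the high price as signal $1$. Then $\theta_-=\theta$, $\theta_+=-\theta/3$ and $\alpha=\beta\tau^3$. Put $v=-\log\tau$, which tends to zero. Then $|\theta|\sim3v/4$ and $\mathcal I\sim9v^2/4$. By (6),
$$\log\frac{\mu(3)}{\mu(1)\mu(2)}\sim\frac{v^2}2\sim\frac29\,\mathcal I .$$
For all $k\ge10/\mathcal I$, the logarithm of the left side of (8) is therefore at least $20/9-o(1)$. The logarithm of the right side tends to $\log9<20/9$. Lemmas 6, 4 and 1 complete the proof. ∎

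### B.5. Proof of Proposition 6

**Part (a).** The proof is a dynamic form of the unraveling argument in Bhaskar (1998). Here $B^i(\rho)(s)$ is the truncation to $[0,M]$ of
$$\tfrac12\Big[1-\rho^j(s)+\tfrac{14}{17}\,\delta\,\nabla V^i(s)\Big].$$

Fix a solution. I claim that $\rho(s)-\rho(s')\to0$ and $V(s)-V(s')\to0$ whenever $s$ and $s'$ differ only in their $n$ oldest signals. This is trivial for $n=0$.

Assume the claim for $n$, and let $s$ and $s'$ differ only in their $n+1$ oldest signals. Then $V(sy)-V(s'y)\to0$ for both values of $y$. The quantity $\Delta=\max_i|\rho^i(s)-\rho^i(s')|$ thus has upper right derivative at most $-\Delta/2+o(1)$, so $\Delta\to0$. Equation (1) then gives $V(s)-V(s')\to0$, which completes the induction.

At $n=k$ we obtain $\nabla V^i\to0$. The same differential inequality now applies to $\max_i|\rho^i(s)-1/3|$, so $\rho\to\rho_N$. In particular, $\rho_N$ is the only zero of $F$.

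**Part (b).** Label the high price as signal $1$. Then
$$\eta=\tfrac13,\qquad\theta_-=-\tfrac{14}{51},\qquad\tau=\tfrac12,\qquad\alpha=\tfrac3{17},\qquad\beta=\tfrac{24}{17},$$
so $\alpha=\beta\tau^3$. Condition (8) reads $(17/15)^{k+1}>49/4$, which holds for $k\ge20$. By Lemmas 6, 4 and 1 and Proposition 1, convergence to $\rho_N$ has probability zero when $\delta$ is close to one.

It remains to exclude other limits. Both signals have probabilities bounded away from zero, so every state is almost surely visited with positive lower frequency. The stepsizes at each state therefore have an infinite sum, while the accumulated noise converges. Since $F$ is continuous, any limit of $\rho_t$ is a zero of $F$. By part (a), the only zero is $\rho_N$. ∎
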